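# The Exact Price of Unknown Label Noise for Contrastive Losses, General Losses and Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of robust losses covers symmetric label noise well, but says little when the noise is asymmetric and unknown and no available model is perfect. We determine how close to the best model one can get in this situation. Let $\kappa$ be the squared condition number of the noise, and measure a representation by its clean least-squares linear-probe error. The optimal approximation ratio is exactly $\kappa$ for pairwise contrastive losses, $2\sqrt\kappa-1$ for pointwise losses with a trained head, $1+\ln\kappa$ for arbitrary losses, and $2-1/\kappa$ for arbitrary learners. For losses on $n$ labeled samples it is $\Theta(1+\ln\kappa+\kappa/n^2)$. Thus no loss function is robust within a constant factor, while a learner that reweights a pairwise contrastive loss achieves a factor below two. For balanced classification error up to relabeling, we give a learner with ratio $7$ for every number of classes, every class prior and every invertible noise matrix, without anchor points.

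## I. Introduction

Labels in real datasets are often wrong, and the mistakes are rarely uniform. Annotators confuse cats with dogs more often than with trucks. A popular remedy is a robust loss, whose minimizer on noisy data should be good on clean data even though the noise is never estimated.

Cui, Zhang, Liu and Wang [1] developed such a theory for supervised contrastive learning. They gave a condition under which the noisy and clean risks have the same minimizers, and used it to design the SymNCE loss. Their guarantee requires balanced classes and a transition matrix whose rows have equal norms and equal pairwise inner products. This excludes the usual noise that flips labels between similar classes. The guarantee also concerns the contrastive risk itself, rather than the error of the learned representation.

We study the underlying question. *Given a model class and labels corrupted by an unknown transition matrix, how close can we get to the best clean error in the class, and can a loss function get there?* Table I gives the answer.

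**Table I.** Optimal ratio between the clean probe error of the selected encoder and that of the best encoder in the class.

| Method | Optimal ratio | Pair flips up to 40% ($\kappa=25$) |
|---|---|---|
| Pairwise contrastive losses, any number of negatives | $\kappa$ | 25 |
| Pointwise losses with a trained head | $2\sqrt\kappa-1$ | 9 |
| All losses | $1+\ln\kappa$ | 4.22 |
| All learners | $2-1/\kappa$ | 1.96 |

We make three contributions.

- We prove matching upper and lower bounds for every row of Table I. We also show that a loss needs about $\sqrt{\kappa/\ln\kappa}$ labeled samples per term to reach the logarithmic ratio.
- We give a finite-sample algorithm with the optimal ratio $2-1/\kappa$. It minimizes a sequence of pairwise contrastive losses, and the bound on the number of rounds is independent of the number of classes.
- We show that the same orders of growth hold for classification error. For arbitrary class priors, we give a parameter-free learner with a universal constant ratio.

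Section II reviews earlier work. Section III states the main theorem and treats losses, Section IV treats learners, and Section V treats classification error. The batch-size bound is proved in the Appendix.

## II. Related Works

### A. Learning with Label Noise

**Robust losses.** Symmetric losses tolerate uniform noise [2], [3], and new ones continue to be designed [4]. Robustness to asymmetric noise was raised as a question in [2]. The asymmetric guarantees in [3] and [5] assume zero clean risk or a sufficiently rich model class. Zhu et al. [6] show that only symmetric noise preserves the Bayes classifier of every distribution. Toner and Storkey [7] bound the cost of selecting a model by its noisy accuracy. For two classes, balanced error can be optimized without knowing the noise [8]. Section V shows that this fails for many classes, but only by a constant factor.

**Estimating the noise.** Loss correction [9] needs the transition matrix. Identifying it takes assumptions such as anchor points, joint irreducibility [10] or sufficiently scattered posteriors [11]. We make none of these, and the matrix is generally not identifiable in our setting.

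**Determinant scores.** The closest results are the DMI loss of Xu et al. [12] and the Gram determinant score of Chen et al. [13]. Their rankings are unchanged by an invertible channel. In the setting of data reliability, [13] also shows that no score preserves Hamming order exactly, and that the determinant does so approximately when errors are sufficiently rare. An invariant ranking need not be an accurate one, however. A classifier that merges just two classes has determinant zero, as does a constant classifier.

### B. Supervised Contrastive Learning

Robust versions of supervised contrastive learning [14] include RINCE [15] and SymNCE [1]. Our upper bounds use the matrix of classical canonical correlation analysis, whose trace is closely related to the spectral contrastive loss [16]. Regularized log-determinants also appear in coding-rate objectives [17].

We borrow two further ideas. Maximizing a log-determinant over mixtures is the D-optimal design problem [18], which we solve by the Frank–Wolfe method [19]. Asking for an exact approximation factor follows work on density estimation [20]. To our knowledge, the ratios proved here and the constant-factor multiclass guarantee are new.

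## III. Optimal Robustness of Loss Functions

### A. Preliminaries

**Notations.** Let $(X,Y)\in\mathcal X\times[C]$ have class priors $\pi_c>0$. The noisy label satisfies $\mathrm P(\tilde Y=j\mid Y=i,X)=T_{ij}$ for an unknown invertible matrix $T$, and has priors $\tilde\pi_c$. Define the normalized one-hot labels
$$y=e_Y/\sqrt{\pi_Y},\qquad \tilde y=e_{\tilde Y}/\sqrt{\tilde\pi_{\tilde Y}}.$$
Then $\mathbb E yy^\top=\mathbb E\tilde y\tilde y^\top=I$ and $\mathbb E[\tilde y\mid X,Y]=Ay$, where
$$A=\operatorname{diag}(\tilde\pi)^{-1/2}\,T^\top\operatorname{diag}(\pi)^{1/2}.$$
Put $K=AA^\top$. Jensen's inequality gives $K\preceq I$. We write $M^+$ for the pseudoinverse and $\|M\|$ for the operator norm. Scalar functions act on symmetric matrices through their eigenvalues.

**Assumption III.1 (Label noise).** $K\succeq I/\kappa$ for a given $\kappa>1$. We write $\sigma=\kappa^{-1/2}$.

Every invertible $T$ satisfies this for some $\kappa$. If balanced classes are swapped within pairs at rates at most $\gamma<1/2$, one can take $\kappa=(1-2\gamma)^{-2}$.

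**Probe error.** An encoder is a square-integrable map $f:\mathcal X\to\mathbb R^d$. Its clean linear-probe error is
$$\operatorname{err}(f)=\frac1C\min_W\mathbb E\|y-Wf(X)\|^2 .$$
For balanced classes this is the usual least-squares error on one-hot labels. With $\Sigma_f=\mathbb E ff^\top$, define
$$S_f=\mathbb E[yf^\top]\,\Sigma_f^+\,\mathbb E[fy^\top],\qquad \Gamma_f=\mathbb E[\tilde yf^\top]\,\Sigma_f^+\,\mathbb E[f\tilde y^\top].$$
The least-squares fit of $y$ has second moment $S_f$, and its residual has second moment $I-S_f$. Also $\mathbb E[\tilde yf^\top]=A\,\mathbb E[yf^\top]$. Hence
$$0\preceq S_f\preceq I,\qquad C\operatorname{err}(f)=\operatorname{tr}(I-S_f),\qquad \Gamma_f=AS_fA^\top. \tag{1}$$
The matrix $\Gamma_f$ is observable, whereas $S_f$ is not.

### B. Losses and Learners under Label Noise

A *loss* is any function $R$ of the law of $(f(X),\tilde Y)$, with values in $[-\infty,\infty]$. It may depend on $C$ and $\kappa$. We call the law of $f(X)$ and the vector $\tilde\pi$ the *marginals*, and single out two kinds of real-valued losses.

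- A loss has *order $n$* if $R=\mathbb E\,\ell\big((f(X_1),\tilde Y_1),\dots,(f(X_n),\tilde Y_n)\big)$ for i.i.d. samples, where $\ell$ may depend on the marginals. *Pairwise* means order $2$.
- A loss is *pointwise with a trained head* if $R=\inf_\theta\mathbb E\,\ell_\theta(f(X),\tilde Y)$, where the family $\{\ell_\theta\}$ may depend on the marginals. The head may include a learned transition matrix, and $\ell_\theta$ may include a penalty on $\theta$.

In the framework of [1], negatives are drawn from the marginal law and can be integrated into $\ell$. Sampling $M$ positives amounts to the weight $\tilde\pi_{\tilde Y_1}^{-M}\mathbf 1\{\tilde Y_1=\dots=\tilde Y_{M+1}\}$. So every loss in that framework, including SymNCE, has order $M+1$. Losses that average over positives, such as InfoNCE and RINCE, are pairwise.

An *instance* consists of a law of $(X,Y)$, a matrix $T$ satisfying Assumption III.1, and a finite class $\mathcal F$ of encoders. A *learner* sees $\kappa$, $\mathcal F$ and the law of $(X,\tilde Y)$, and returns a possibly random $\hat f\in\mathcal F$. Its *ratio* is the least $\rho$ such that
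$$\mathbb E\operatorname{err}(\hat f)\le\rho\min_{f\in\mathcal F}\operatorname{err}(f)$$
on all instances with $C$ classes. For a loss, this must hold for every minimizer $\hat f$ of $R$ over $\mathcal F$. The *optimal ratio* of a family of methods is the supremum over $C$ of the infimum of the ratios in the family.

**Theorem III.2 (Main theorem).** The optimal ratio is

- (a) $\kappa$ for pairwise losses;
- (b) $2\sqrt\kappa-1$ for pointwise losses with a trained head;
- (c) $1+\ln\kappa$ for all losses;
- (d) $2-1/\kappa$ for all learners, whether deterministic or randomized;
- (e) within absolute constant factors of $1+\ln\kappa+\kappa/n^2$ for losses of order $n\ge2$.

The upper bounds hold for all class priors. The lower bounds use only balanced classes and swaps within pairs of classes.

### C. Important Lemmas

The first lemma supplies all our upper bounds for losses. We use the standard fact that, for a concave and continuously differentiable $\psi$, the map $G\mapsto\operatorname{tr}\psi(G)$ is concave with gradient $\psi'(G)$.

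**Lemma III.3.** Let $\psi$ be concave, nondecreasing and continuously differentiable on $[0,1]$. Suppose that $\psi(0)=0$ and $x\psi'(x)\ge1$ on $[1/\kappa,1]$. Then the loss $-\operatorname{tr}\psi(\Gamma_f)$ has ratio at most $\psi(1)$.

*Proof.* Put $\Delta(S)=\operatorname{tr}\psi(K)-\operatorname{tr}\psi(ASA^\top)$. Minimizing the loss minimizes $\Delta(S_f)$. By (1), it suffices to show that
$$\operatorname{tr}(I-S)\le\Delta(S)\le\psi(1)\operatorname{tr}(I-S)\qquad\text{for }0\preceq S\preceq I.$$

Concavity gives $\Delta(S)\ge\operatorname{tr}\big(A^\top\psi'(K)A\,(I-S)\big)$. The eigenvalues of $A^\top\psi'(K)A$ are the numbers $x\psi'(x)$ with $x$ an eigenvalue of $K$. They are at least $1$, which proves the left inequality.

For the right inequality, first let $S$ be an orthogonal projection of rank $C-r$. Then $K-ASA^\top$ has rank $r$. Weyl's inequalities give $\lambda_i(ASA^\top)\ge\lambda_{i+r}(K)$ for $i\le C-r$, with eigenvalues in decreasing order. Hence $\Delta(S)\le r\psi(1)$. Every $0\preceq S\preceq I$ is a convex combination of projections, and $\Delta$ is convex, so the inequality holds in general. ∎

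The second lemma supplies all our lower bounds for losses. Let $C=2m$, and write classes as pairs $(i,s)\in[m]\times\{\pm1\}$. For $r\in[-1,1]^m$, define a law $\mu_r$ by
$$\mathrm P\big(f(X)=e_{(i,\xi)},\ \tilde Y=(i,s)\big)=\frac{1+r_i\xi s}{4m},\qquad \xi,s\in\{\pm1\}.$$
This law is affine in $r$, and its marginals do not depend on $r$. For a real-valued loss, let $\bar R(r)$ be the average of $R(\mu_{\omega r})$ over all signed permutations $\omega$ of the coordinates.

**Lemma III.4.** For $g,b\in[-1,1]^m$, put $t_i=\max(|g_i|,|b_i|,\sigma)$ and
$$D_g=\sum_i\Big(1-\frac{g_i^2}{t_i^2}\Big),\qquad D_b=\sum_i\Big(1-\frac{b_i^2}{t_i^2}\Big).$$
If $\bar R(g)\ge\bar R(b)$ and $D_g>0$, then $R$ has ratio at least $D_b/D_g$.

*Proof.* Some $\omega$ satisfies $R(\mu_{\omega g})\ge R(\mu_{\omega b})$. Applying $\omega$ to both vectors changes neither $D_g$ nor $D_b$, so assume that it is the identity.

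Let $Y=(i,s)$ be uniform, and let the noise flip $s$ with probability $(1-t_i)/2$. Then $K$ has eigenvalues $1$ and $t_i^2\ge1/\kappa$. Let $X=(i,\xi_g,\xi_b)$, where the two signs are conditionally independent given $Y$, with conditional means $sg_i/t_i$ and $sb_i/t_i$. Take $\mathcal F=\{f_g,f_b\}$ with $f_g=e_{(i,\xi_g)}$ and $f_b=e_{(i,\xi_b)}$. Their noisy laws are $\mu_g$ and $\mu_b$, so $f_b$ minimizes the loss.

If $f=e_{(i,\xi)}$ and $\mathbb E[\xi\mid i,s]=u_is$, then $S_f$ is block diagonal, and block $i$ has eigenvalues $1$ and $u_i^2$. Thus
$$C\operatorname{err}(f)=\sum_i(1-u_i^2). \tag{2}$$
The two errors are therefore $D_g/C$ and $D_b/C$. ∎

If $R$ has order $n$, then $\bar R$ is a symmetric polynomial of degree at most $\lfloor n/2\rfloor$ in $r_1^2,\dots,r_m^2$. By Newton's identities,
$$\bar R(r)\text{ depends only on the sums }\sum_ir_i^{2j},\quad 1\le j\le\lfloor n/2\rfloor. \tag{3}$$

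### D. Optimal Ratios for Losses

*Proof of Theorem III.2(a)–(c).* Define three functions that equal $\kappa x$ on $[0,1/\kappa]$ and continue on $[1/\kappa,1]$ as
$$\psi_1(x)=\kappa x,\qquad\psi_{1/2}(x)=2\sqrt{\kappa x}-1,\qquad\psi_0(x)=1+\ln(\kappa x).$$
Each satisfies Lemma III.3, and their values at $1$ are the claimed ratios.

**(a)** The loss $-\operatorname{tr}\psi_1(\Gamma_f)$ is pairwise, because
$$\Gamma_f=\mathbb E\big[\,f(X_1)^\top\Sigma_f^+f(X_2)\ \tilde y_1\tilde y_2^\top\big]. \tag{4}$$
For the lower bound, let $N=\lceil\kappa\rceil$ and $m=N+1$, and take
$$(g_i^2)=\big(0,\tfrac1\kappa,\dots,\tfrac1\kappa\big),\qquad(b_i^2)=\big(1,\tfrac1\kappa-\tfrac1N,\dots,\tfrac1\kappa-\tfrac1N\big).$$
The two lists have the same sum, so $\bar R(g)=\bar R(b)$ by (3). Here $D_g=1$ and $D_b=\kappa$.

**(b)** Consider least squares with a bounded head,
$$R=\min\big\{\mathbb E\|\tilde y-Wf(X)\|^2:\ W\Sigma_fW^\top\preceq\sigma^2I\big\}.$$
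Put $V=W\Sigma_f^{1/2}$ and $B=\mathbb E[\tilde yf^\top](\Sigma_f^+)^{1/2}$, so that $BB^\top=\Gamma_f$. The objective is $C-\|B\|_F^2+\|V-B\|_F^2$, and the constraint is $\|V\|\le\sigma$. The optimal $V$ clips the singular values of $B$ at $\sigma$. This gives $R=C-\sigma^2\operatorname{tr}\psi_{1/2}(\Gamma_f)$ and proves the upper bound.

For any pointwise loss with a trained head, $R(\mu_r)$ is an infimum of affine functions of $r$. So $\bar R$ is concave and symmetric. For large $N$, let $m=N+2$ and $\tau=(1-\sigma)/N$, and take
$$g=(0,\sigma,\sigma,\dots,\sigma),\qquad b=(1,0,\sigma-\tau,\dots,\sigma-\tau).$$
The entries of $b$ other than the second have mean $\sigma$. Thus $g$ is an average of permutations of $b$, and $\bar R(g)\ge\bar R(b)$. Here $D_g=1$, and as $N\to\infty$,
$$D_b=1+N\big(1-(1-\tau/\sigma)^2\big)\to 2/\sigma-1.$$

**(c)** The upper bound is attained by $-\operatorname{tr}\psi_0(\Gamma_f)$. For the lower bound, replace $R$ by $\arctan R$ to make it real-valued. Let $q=\kappa^{1/(2N)}$, so that $\sigma q^N=1$, and take
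$$g=(\sigma,\sigma q,\dots,\sigma q^N,0),\qquad b=(0,\sigma,\sigma q,\dots,\sigma q^N).$$
These are cyclic shifts of one another, so $\bar R(g)=\bar R(b)$ for every loss. Here $D_g=1$ and $D_b=1+N(1-\kappa^{-1/N})\to1+\ln\kappa$. ∎

**Remark.** These gaps occur at ordinary error levels. With $52$ classes and flip rates of at most $40\%$, every pairwise loss has an instance on which it can select an encoder of error $25/52$ although one of error $1/52$ is available. This includes every pairwise loss satisfying the robust condition of [1]. Part (c) also covers training through an arbitrary projection head, since the infimum of a loss over heads is again a loss.

## IV. Log-Det Mixing: A Provably Optimal Learner

A loss scores each encoder in isolation. A learner can use other information to judge whether a weak signal is due to the encoder or to the noise. This removes the growth in $\kappa$.

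### A. The Optimal Ratio for Learners

*Proof of Theorem III.2(d).* For the lower bound, use the paired classes of Section III-C. Let $X=(i,\xi,\zeta)$, where $\mathbb E[\xi\mid i,s]=u_is$ and $\zeta$ is an independent fair sign. The noise flips $s$ with probability $(1-t_i)/2$. In instance $k\in[m]$, set $(u_k,t_k)=(\sigma,1)$ and $(u_i,t_i)=(1,\sigma)$ for $i\ne k$. Since $u_it_i=\sigma$ throughout, all $m$ instances have the same law of $(X,\tilde Y)$.

Let $\mathcal F=\{f_1,\dots,f_m\}$, where $f_l=e_{(i,\xi)}$ if $i\ne l$ and $f_l=e_{(i,\zeta)}$ if $i=l$. By (2), in instance $k$ we have $C\operatorname{err}(f_k)=1$ and $C\operatorname{err}(f_l)=2-1/\kappa$ for $l\ne k$. Any learner returns some $f_k$ with probability at most $1/m$. Its ratio is therefore at least $1+(1-1/m)(1-1/\kappa)$. Now let $m\to\infty$.

For the upper bound, let $U$ and $\Gamma_*$ be the second-moment matrices of $\mathbb E[y\mid X]$ and $\mathbb E[\tilde y\mid X]$. The matrix $\Gamma_*=AUA^\top$ is observable. Let $\hat f$ maximize
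$$\operatorname{tr}\Gamma_f+(1-1/\kappa)\operatorname{tr}(\Gamma_*^+\Gamma_f). \tag{5}$$
The least-squares fit of $y$ is a projection of $\mathbb E[y\mid X]$, so $S_f\preceq U\preceq I$. Hence $S_f=U^{1/2}G_fU^{1/2}$ with $0\preceq G_f\preceq\Pi$, where $\Pi$ projects onto the range of $U$.

With $M=AU^{1/2}$ we have $M^\top(MM^\top)^+M=\Pi$, so $\operatorname{tr}(\Gamma_*^+\Gamma_f)=\operatorname{tr}G_f$. Thus (5) equals $\operatorname{tr}S_f+\operatorname{tr}(DG_f)$, where
$$D=(1-1/\kappa)I-U^{1/2}(I-A^\top A)U^{1/2},\qquad0\preceq D\preceq(1-1/\kappa)I.$$
For every $g\in\mathcal F$, using $\operatorname{tr}G_g\ge\operatorname{tr}S_g$, we obtain
$$\operatorname{tr}S_g-\operatorname{tr}S_{\hat f}\le\operatorname{tr}\big(D(G_{\hat f}-G_g)\big)\le\operatorname{tr}\big(D(I-G_g)\big)\le(1-1/\kappa)\operatorname{tr}(I-S_g).$$
By (1), $\operatorname{err}(\hat f)\le(2-1/\kappa)\operatorname{err}(g)$. ∎

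### B. Reduction to Pairwise Contrastive Losses

Rule (5) uses the full noisy posterior, which cannot be estimated in general. The following algorithm needs only estimates $0\preceq\hat\Gamma_f\preceq I$ of the matrices $\Gamma_f$.

**Log-Det Mixing.** Fix $\varepsilon\in(0,1]$, and let $\lambda$ be any point mass on $\mathcal F$. Repeat these steps.

1. Put $G=\sum_f\lambda_f\hat\Gamma_f$. Obtain $\Lambda$ from $G$ by raising all eigenvalues below $1/\kappa$ to $1/\kappa$.
2. Find $f\in\mathcal F$ maximizing $\operatorname{tr}(\Lambda^{-1}\hat\Gamma_f)$.
3. If $\operatorname{tr}\big(\Lambda^{-1}(\hat\Gamma_f-G)\big)\le C\varepsilon$, return $\hat f\sim\lambda$. Otherwise multiply $\lambda$ by $1-\varepsilon/\kappa^2$ and add mass $\varepsilon/\kappa^2$ at $f$.

By (4), Step 2 minimizes a pairwise contrastive loss in which a pair has weight $\tilde y_1^\top\Lambda^{-1}\tilde y_2$.

**Theorem IV.1.** The algorithm makes at most $2\kappa^2(1+\ln\kappa)/\varepsilon^2$ updates. If $\|\hat\Gamma_f-\Gamma_f\|\le\delta$ for all $f\in\mathcal F$, then, with $\varepsilon'=\varepsilon+3\kappa\delta$,
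$$\mathbb E_{\hat f\sim\lambda}\operatorname{err}(\hat f)\le(2-1/\kappa)\min_{g\in\mathcal F}\operatorname{err}(g)+\varepsilon'.$$

*Proof.* The potential $\Phi(G)=\operatorname{tr}\psi_0(G)$ lies in $[0,C(1+\ln\kappa)]$ and has gradient $\Lambda^{-1}$. Since $\psi_0(x)+\kappa^2x^2/2$ is convex,
$$\Phi(G+H)\ge\Phi(G)+\operatorname{tr}(\Lambda^{-1}H)-\kappa^2\|H\|_F^2/2.$$
As $\|\hat\Gamma_f-G\|_F^2\le C$, each update raises $\Phi$ by at least $C\varepsilon^2/(2\kappa^2)$. This bounds the number of updates.

At termination, put $\bar S=\sum_f\lambda_fS_f$ and $L=A^{-1}\Lambda A^{-\top}\succeq I/\kappa$. Then $\operatorname{tr}(\Lambda^{-1}\Gamma_f)=\operatorname{tr}(L^{-1}S_f)$. Since $\|\Lambda^{-1}\|\le\kappa$, the stopping rule gives, for every $g\in\mathcal F$,
$$\operatorname{tr}(L^{-1}\bar S)\ge\operatorname{tr}(L^{-1}S_g)-C(\varepsilon+2\kappa\delta). \tag{6}$$
The matrix $\Lambda-G\succeq0$ is supported on the eigenspace where $\Lambda=1/\kappa$. Therefore
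$$\operatorname{tr}\big((\Lambda^{-1}-K^{-1})(\Lambda-G)\big)=\operatorname{tr}\big((\kappa I-K^{-1})(\Lambda-G)\big)\ge0.$$
Replacing $G$ by $A\bar SA^\top$ changes the left side by at most $C\kappa\delta$, because $\|\Lambda^{-1}-K^{-1}\|\le\kappa$. Expanding then gives
$$C-\operatorname{tr}(L^{-1}\bar S)-\operatorname{tr}L+\operatorname{tr}\bar S\ge-C\kappa\delta.$$
Together with (6), this yields
$$\operatorname{tr}(I-\bar S)\le2C-\operatorname{tr}L-\operatorname{tr}(L^{-1}S_g)+C\varepsilon'. \tag{7}$$
Work in an eigenbasis of $L$. Let $l_i\ge1/\kappa$ be its eigenvalues, and let $v_i\in[0,1]$ be the diagonal entries of $S_g$. Then
$$l_i+v_i/l_i=(1-v_i)l_i+v_i(l_i+1/l_i)\ge(1-v_i)/\kappa+2v_i.$$
So the right side of (7) is at most $(2-1/\kappa)\operatorname{tr}(I-S_g)+C\varepsilon'$. ∎

### C. Empirical Form

Let $\hat\Gamma_f$ be the matrix $\Gamma_f$ of the empirical law of $N$ noisy samples. Put $z=(\tilde y,(\Sigma_f^+)^{1/2}f(X))$, with the second block restricted to the range of $\Sigma_f$. Suppose that $\|z\|^2\le b$ almost surely for all $f\in\mathcal F$.

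The matrix $Z=\mathbb Ezz^\top$ has identity diagonal blocks, so its norm is at most $2$ and its dimension is at most $b$. For its empirical version $\hat Z$ and $t\le1$, the matrix Bernstein inequality [21] gives
$$\mathrm P(\|\hat Z-Z\|>t)\le2b\exp\big(-Nt^2/(5b)\big).$$
Moreover,
$$\hat\Gamma_f=\hat Z_{11}^{-1/2}\hat Z_{12}\hat Z_{22}^{-1}\hat Z_{21}\hat Z_{11}^{-1/2}$$
is Lipschitz in $\hat Z$, with an absolute constant, when $\|\hat Z-Z\|\le1/2$. Hence $N=O\big(b\kappa^2\varepsilon^{-2}\log(b|\mathcal F|/\beta)\big)$ samples give $\varepsilon'\le2\varepsilon$ with probability at least $1-\beta$.

## V. Robustness in Classification Error

For a classifier $h:\mathcal X\to[C]$, let $N_h(i,j)=\mathrm P(h(X)=j\mid Y=i)$. Class names cannot be recovered, since $T$ may be a permutation. We therefore use the balanced error after the best relabeling $\varphi:[C]\to[C]$:
$$\operatorname{ber}(h)=\min_\varphi\frac1C\sum_i\mathrm P\big(\varphi(h(X))\ne i\mid Y=i\big)=1-\frac{\nu(N_h)}C,$$
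where $\nu(M)=\sum_j\max_i|M_{ij}|$.

Requiring $\varphi$ to be a permutation costs at most a factor $3/2$. Indeed, if an optimal $\varphi$ sends $k_i\ge1$ outputs to class $i$, keeping only the best of them loses at most $1-1/k_i\le(k_i-1)/2$ of that class. The sum of these $k_i-1$ is the number of classes never predicted, which is at most $C\operatorname{ber}(h)$.

### A. Balanced Classes

We identify a classifier with its one-hot encoder.

**Corollary V.1.** Restrict to balanced classes and classes $\mathcal F$ of classifiers. Replacing $\operatorname{err}$ by $\operatorname{ber}$ changes each ratio in Theorem III.2 by at most a factor $2$. Log-Det Mixing satisfies
$$\mathbb E\operatorname{ber}(\hat f)\le3\min_{g\in\mathcal F}\operatorname{ber}(g)+\varepsilon'.$$
If an optimal relabeled classifier predicts every class equally often, then $3$ can be replaced by $2$. No learner improves on this $2$ uniformly in $C$ and $\kappa$.

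*Proof.* Put $s_j=\sum_iN_h(i,j)=C\,\mathrm P(h(X)=j)$, and let $\eta_j$ be the clean posterior given $h(X)=j$. Then $S_h=N_h\operatorname{diag}(s)^+N_h^\top$, and
$$C\operatorname{err}(h)=\sum_js_j(1-\|\eta_j\|_2^2),\qquad C\operatorname{ber}(h)=\sum_js_j(1-\|\eta_j\|_\infty).$$
Since $2\|\eta\|_\infty-1\le\|\eta\|_2^2\le\|\eta\|_\infty$, we have $\operatorname{ber}\le\operatorname{err}\le2\operatorname{ber}$. All our lower-bound instances consist of classifiers, so the first claim follows.

Now let $h=\varphi\circ g$ be optimal, and put $a_i=1-N_h(i,i)$ and $B=N_h(\operatorname{diag}(s)^+)^{1/2}$. The encoder $h$ is a linear function of $g$, so $S_g\succeq S_h=BB^\top$. Expanding $\|L^{1/2}-L^{-1/2}B\|_F^2\ge0$ and using $2x^{-1/2}\ge3-x$ gives
$$\operatorname{tr}L+\operatorname{tr}(L^{-1}S_g)\ge2\operatorname{tr}B\ge\sum_i(1-a_i)(3-s_i)=2C-\sum_ia_i(3-s_i).$$
By (7), $\mathbb E\operatorname{ber}(\hat f)\le C^{-1}\sum_ia_i(3-s_i)+\varepsilon'$. This proves both upper bounds.

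Finally, in instance $k$ of Section IV-A, $f_k$ predicts every class equally often and $C\operatorname{ber}(f_k)=1$. Every other $f_l$ has $C\operatorname{ber}(f_l)=2-\sigma$. Let $m\to\infty$ and $\sigma\to0$. ∎

### B. Arbitrary Class Priors

For unequal priors, $\operatorname{err}$ and $\operatorname{ber}$ are no longer comparable, and we use a different learner. Let $\mathcal H$ be any class of classifiers. Let $\hat N_h(i,j)$ be the empirical frequency of $h(X)=j$ among samples with $\tilde Y=i$. For row vectors $\alpha\in\mathbb R^C$, define
$$\mathcal A=\{\alpha:\|\alpha\hat N_g\|_1\le1\text{ for all }g\in\mathcal H\},\qquad\operatorname{score}(h)=\sum_j\max_{\alpha\in\mathcal A}(\alpha\hat N_h)_j.$$
The learner returns a maximizer $\hat h$ of the score. Each score is computed by $C$ linear programs, and nothing about the noise is needed.

For the analysis, let $Q_{ik}=\mathrm P(Y=k\mid\tilde Y=i)$, so that $\hat N_h$ estimates $QN_h$. Let $\chi$ be the largest $\ell_1$ norm of a row of $Q^{-1}$.

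**Theorem V.2.** Suppose that, for all $h\in\mathcal H$, every row of $\hat N_h-QN_h$ has $\ell_1$ norm at most $\delta$. Then
$$\operatorname{ber}(\hat h)\le7\inf_{g\in\mathcal H}\operatorname{ber}(g)+15\chi\delta .$$

*Proof.* Put $x=\chi\delta$, and let $\alpha_k$ be row $k$ of $Q^{-1}$. For every $h$, the vector $\alpha_k\hat N_h$ is within $x$ of row $k$ of $N_h$ in $\ell_1$ norm. Thus $\alpha_k/(1+x)\in\mathcal A$.

Fix $g\in\mathcal H$ with optimal relabeling $\varphi$. Let row $j$ of $V$ be $\alpha_{\varphi(j)}/(1+x)$. Let row $j$ of $V'$ attain the $j$th maximum in $s:=\operatorname{score}(\hat h)$. Form the $2C\times2C$ matrix
$$W=\frac12\begin{pmatrix}V\\V'\end{pmatrix}\begin{pmatrix}\hat N_g&\hat N_{\hat h}\end{pmatrix}=:\frac12\begin{pmatrix}M&P\\P'&M'\end{pmatrix}.$$
Every row of $M,P,P',M'$ has $\ell_1$ norm at most $1$. So all eigenvalues of $W$ lie in the unit disc. Since $W$ has rank at most $C$, at most $C$ of them are nonzero.

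For $|z|\le1$ we have $\operatorname{Re}(3-4z+z^2)\ge2(1-\operatorname{Re}z)^2\ge0$. This is a form of the classical 3–4–1 inequality from prime number theory. Summing it over $C$ eigenvalues that include all the nonzero ones gives
$$\operatorname{tr}W^2\ge4\operatorname{tr}W-3C. \tag{8}$$

If the rows of $F$ have $\ell_1$ norm at most $1$, then $\operatorname{tr}(EF)\le\nu(E)$. Since $\mathcal A=-\mathcal A$, it follows that $\operatorname{tr}M^2\le\operatorname{score}(g)\le s$ and $\operatorname{tr}M'^2\le s$. Also $\operatorname{tr}M\le s=\operatorname{tr}M'$. Substituting
$$4\operatorname{tr}W^2=\operatorname{tr}M^2+\operatorname{tr}M'^2+2\operatorname{tr}(PP')$$
into (8), we get
$$\nu(P)\ge\operatorname{tr}(PP')\ge4\operatorname{tr}M+3s-6C\ge7\operatorname{tr}M-6C.$$
Finally, $\nu(P)\le\nu(N_{\hat h})+Cx$, and
$$\operatorname{tr}M\ge\frac{\nu(N_g)-Cx}{1+x}\ge\nu(N_g)-2Cx.$$
Hence $C-\nu(N_{\hat h})\le7\big(C-\nu(N_g)\big)+15Cx$. ∎

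**Remark.** For finite $\mathcal H$, the hypothesis holds with probability $1-\beta$ once each noisy class has $O\big((C+\log(|\mathcal H|/\beta))/\delta^2\big)$ samples. This follows from Hoeffding's inequality and a union bound over noisy classes and the sets $h^{-1}(J)$, $J\subseteq[C]$. For infinite classes, the VC dimension of these sets replaces $\log|\mathcal H|$. The noise thus affects only the sample size, and the factor $7$ is universal.

## VI. Conclusion

Under unknown class-conditional noise, the best pairwise contrastive loss loses a factor $\kappa$, and the best loss of any kind loses $1+\ln\kappa$. A learner that compares models loses only $2-1/\kappa$, and no learner does better.

The exact constants concern least-squares probe error, with the probe fitted to clean labels, and methods that return a member of the given class. For classification error, the best universal factor lies between $2$ and $3$ for balanced classes and between $2$ and $7$ in general. Its exact value remains open. We do not address instance-dependent noise or the computational cost of optimizing over the model class.

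## References

[1] J. Cui, Y.-G. Zhang, H. Liu, Y. Wang. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130, 2025.

[2] B. van Rooyen, A. K. Menon, R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. NeurIPS, 2015.

[3] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[4] A. Lemire Paquin, B. Chaib-Draa, P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.

[5] X. Zhou et al. Asymmetric loss functions for learning with noisy labels. ICML, 2021.

[6] Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: Ignorance is bliss. NeurIPS, 2024.

[7] W. Toner, A. Storkey. Noisy early stopping for noisy labels. arXiv:2409.06830, 2024.

[8] A. K. Menon, B. van Rooyen, C. S. Ong, R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.

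[9] G. Patrini et al. Making deep neural networks robust to label noise: A loss correction approach. CVPR, 2017.

[10] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. JMLR, 2019.

[11] X. Li et al. Provably end-to-end label-noise learning without anchor points. ICML, 2021.

[12] Y. Xu, P. Cao, Y. Kong, Y. Wang. $\mathcal L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. NeurIPS, 2019.

[13] Y. Chen, S. Feng, P. Kattuman, F.-Y. Yu. Data reliability scoring. EC, 2026. arXiv:2510.17085.

[14] P. Khosla et al. Supervised contrastive learning. NeurIPS, 2020.

[15] C.-Y. Chuang et al. Robust contrastive learning against noisy views. CVPR, 2022.

[16] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[17] Y. Yu et al. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. NeurIPS, 2020.

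[18] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[19] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Research Logistics Quarterly, 1956.

[20] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

## Appendix: Proof of Theorem III.2(e)

### A. Lower Bound

By part (c), it suffices to prove the lower bound $\kappa/n^2$, and we may assume $\kappa\ge n^2$. Put $k=\lfloor n/2\rfloor$ and $x_j=j^2/k^2$ for $1\le j\le k$. Choose a rational $x_0\in[1/\kappa,\,6/(5\kappa)]$, and note that $x_0<x_1$.

For a polynomial $q$ of degree at most $k$ with $q(0)=0$, Lagrange interpolation of $q(x)/x$ gives
$$q(x_0)=\sum_{j=1}^kc_jq(x_j),\qquad c_j=\frac{x_0}{x_j}\prod_{i\in[k]\setminus\{j\}}\frac{x_i-x_0}{x_i-x_j}. \tag{9}$$
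The $c_j$ are rational, and
$$|c_j|\le\frac{x_0k^2}{j^2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{x_0k^2}{j^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2x_0k^2}{j^2}.$$
Since $\sum_jj^{-2}<5/3$, we have $\sum_j|c_j|\le4k^2/\kappa\le n^2/\kappa$.

Choose a positive integer $N$ such that all $Nc_j$ are integers. Build $g$ and $b$ from the following coordinates:

- $N$ coordinates with $(g_i^2,b_i^2)=(x_0,0)$;
- $Nc_j$ coordinates with $(g_i^2,b_i^2)=(0,x_j)$, for each $c_j>0$;
- $N|c_j|$ coordinates with $(g_i^2,b_i^2)=(x_j,0)$, for each $c_j<0$.

By (9) and (3), $\bar R(g)=\bar R(b)$ for every loss of order $n$. All nonzero entries have absolute value at least $\sigma$, so $D_g$ and $D_b$ count the zero entries of $g$ and $b$. Thus $D_b\ge N$ and $D_g\le Nn^2/\kappa$. Taking $q(x)=x$ in (9) shows that some $c_j$ is positive, so $D_g>0$. Lemma III.4 gives a ratio of at least $\kappa/n^2$.

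### B. Upper Bound

For $2\le n<6$, part (a) suffices. Let $n\ge6$. By (4), $\operatorname{tr}\Gamma_f^j$ has order $2j$. We therefore need a polynomial $\psi$ of degree at most $n/2$ that satisfies Lemma III.3 and has $\psi(1)=O(1+\ln\kappa+\kappa/n^2)$.

Writing $x=\sin^2\theta$, the normalized Fejér kernel
$$F_j(x)=\frac{\sin^2(j\theta)}{j^2\sin^2\theta}$$
is a polynomial of degree $j-1$ in $x$. On $[0,1]$ it satisfies $0\le F_j(x)\le\min\{1,1/(j^2x)\}$. Jordan's inequality, applied first to $\theta$ and then to $j\theta$, gives $F_j\ge2/5$ on $[0,1/j^2]$. Define
$$\beta_j(x)=32j^2\int_x^1F_j(u)^3\,du .$$
This polynomial has degree $3j-2$, and is nonnegative and nonincreasing on $[0,1]$. It is at least $1$ on $[0,1/(2j^2)]$, and
$$\int_0^1\beta_j(x)\,dx=32j^2\int_0^1uF_j(u)^3\,du\le32j^2\Big(\frac1{2j^4}+\frac1{j^4}\Big)=\frac{48}{j^2}.$$

Let $J$ be the largest power of $2$ not exceeding $\min(n/6,\sqrt\kappa)$. Define $\psi$ by $\psi(0)=0$ and
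$$\psi'=2+\sum_{j\in\{1,2,4,\dots,J\}}8j^2\beta_j+\kappa\beta_J .$$
Then $\psi$ is concave and increasing, and has degree at most $3J-1\le n/2$.

The condition $x\psi'(x)\ge1$ holds on $[1/2,1]$ by the constant term. It holds on $[1/(8j^2),1/(2j^2)]$ by the $j$th summand, and for $1/\kappa\le x\le1/(2J^2)$ by the last term. These ranges cover $[1/\kappa,1]$. Finally,
$$\psi(1)\le2+384(1+\log_2J)+48\kappa/J^2=O(1+\ln\kappa+\kappa/n^2).\qquad∎$$
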